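\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assump}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\osc}{osc}

\title{The Price of Density Invariance: Sharp Limits for\\ Geometry-Driven Entropic Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

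\begin{abstract}
Entropic optimal transport (EOT) aligns two datasets through a plan that can be estimated from $m$ samples at rate $m^{-1/2}$ in any dimension. Li, Kluger and Landa reweight the samples so that the limiting plan depends only on the underlying manifolds, and they prove a rate that deteriorates with the intrinsic dimension $d$. We determine the unavoidable cost of this invariance. We allow any estimator, and any choice of marginals that depends on the manifolds alone. For manifolds in the unit ball of $\R^D$, with $D\ge5(d+1)$ and densities that vary by a factor of at most $\kappa$, the best worst-case entrywise error has exact order $\sqrt{\min\{D,L\}}/L$, where $L=\log m/\log\kappa$. A subsampling scheme that estimates no density attains it. For the plan of Li, Kluger and Landa itself, the worst-case error does not tend to zero. These lower bounds hold on spheres of bounded geometry once $d$ exceeds the logarithm of the sample size. For fixed $d$ and finitely many bounded derivatives, no density-invariant plan can be estimated faster than $m^{-O(1/d)}$. Finally, for translated copies of a manifold, we show that reweighting each dataset separately loses a factor of order $\sqrt{\min\{D,L\}}$ against reweighting them jointly.
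\end{abstract}

\section{Introduction}

Datasets that record the same structure are often sampled very differently, and a useful alignment should not depend on this accident of acquisition. Entropic optimal transport (EOT)~\cite{cuturi} is a standard tool for alignment. Fix $\varepsilon>0$, let $\Ball$ be the closed unit ball of $\R^D$, and put $\K(x,y)=\exp(-\|x-y\|^2/\varepsilon)$. The EOT plan between probability measures $\rho,\sigma$ on $\Ball$ is the unique function on $\Ball\times\Ball$ of the form
\begin{equation}\label{eq:plan}
\W[\rho,\sigma](x,y)=u(x)\K(x,y)v(y),\qquad
\int\W[\rho,\sigma](x,y)\,d\sigma(y)\equiv1\equiv\int\W[\rho,\sigma](x,y)\,d\rho(x),
\end{equation}
with $u,v$ positive and continuous~\cite{nutz}. Let $\mathbf X=\{x_i\}_{i=1}^m$ and $\mathbf Y=\{y_j\}_{j=1}^n$, $n\ge m$, be independent i.i.d.\ samples from densities $\mu,\nu$ on $d$-dimensional manifolds $\M_x,\M_y$. Standard EOT inserts the two empirical measures into~\eqref{eq:plan}. It converges at rate $m^{-1/2}$, with constants free of the dimension and the geometry~\cite{RS}. However, its limit depends on $\mu$ and $\nu$.

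Li, Kluger and Landa~\cite{LKL} weight each point by an estimate of its density raised to the power $-\theta$, where $\theta\in[0,1]$. Their limit $\W^{(\theta)}$ is the plan between the probability measures with densities proportional to $\mu^{1-\theta}$ and $\nu^{1-\theta}$. At $\theta=1$ it depends only on the manifolds. They prove the entrywise rate $(\log m/m)^{1/2}$ when the densities are known and $(\log m/m)^{1/(d+2)}$ when they are estimated, with constants that depend on the manifolds and densities~\cite[Theorems 3.2 and 3.4]{LKL}.

One may hope to keep the invariance and recover the dimension-free guarantee of standard EOT. A better density estimator is one route. A better target is another, since the uniform measure is only one of many measures determined by a manifold, and others might be easier to learn.

\paragraph{Our Contribution}
We determine how far both routes lead. Suppose that each density varies by a factor of at most $\kappa$, and put
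\[
L=\frac{\log m}{\log\kappa}.
\]

\textbf{Better density estimates do not help in the worst case.} Every estimator of $\W^{(\theta)}$ has worst-case error at least of order $\min\{1,\theta\log\kappa\}$, however large the samples are. Ignoring the reweighting already achieves this order (Theorem~\ref{thm:theta}).

\textbf{A sharp rate over all density-invariant plans.} With the best target and the best estimator, the worst-case error has exact order $\sqrt{\min\{D,L\}}/L$ (Theorem~\ref{thm:main}). Algorithm~\ref{alg} attains it. Thus a small error $\delta$ costs
\[
m=\kappa^{\Theta(\min\{\sqrt D/\delta,\ 1/\delta^2\})}
\]
samples, against $O(\delta^{-2})$ for standard EOT. When $d\ge\log n$, the hard instances are embedded spheres with bounded curvature, bounded intrinsic diameter and reach bounded below. For fixed $d$ and bounded geometry, the exponent $1/(d+2)$ of~\cite{LKL} has the best possible order in $d$, whichever target is chosen (Theorem~\ref{thm:fixed}).

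\textbf{Separate reweighting is suboptimal.} The method of~\cite{LKL} computes the weights of each dataset from that dataset alone. On translated copies of a manifold, the best method of this kind misplaces the correspondences by order $\sqrt{\min\{D,L\}}/L$. Weights computed from both datasets achieve $1/L$, which is optimal (Theorem~\ref{thm:shift}).

\begin{algorithm}[ht]
\caption{Reweighting by Subsampling across Scales}\label{alg}
\textbf{Input:} Datasets $\mathbf X,\mathbf Y\subset\Ball$; regularization $\varepsilon$; bound $\kappa$. Below, $g$ is a centered Gaussian process with covariance $\K$.
\begin{algorithmic}[1]
\State \textbf{Assign a probability measure $\rho_S$ to each finite set $S$.} If $D\le L$, let $\rho_S$ be the law of $\arg\max_{x\in S}g(x)$. If $D>L$, let $\rho_S$ be the probability measure on $S$ that minimizes
\begin{equation}\label{eq:energy}
\mathcal E(\rho)=\sum_{\beta=1}^\infty\beta^{-4}\,\E\big[\Lambda_{\beta,\rho}\log\Lambda_{\beta,\rho}\big],\qquad
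\Lambda_{\beta,\rho}=\int e^{\beta g(x)-\beta^2/2}\,d\rho(x).
\end{equation}
\State \textbf{Average over subsample sizes.} With $j_*=\lfloor\frac12\log_2m\rfloor$, set
\begin{equation}\label{eq:weights}
\hat\rho=\frac1{j_*+1}\sum_{j=0}^{j_*}\binom m{2^j}^{-1}\sum_{S\subset\mathbf X,\ |S|=2^j}\rho_S .
\end{equation}
Form $\hat\sigma$ from $\mathbf Y$ in the same way, with the same $j_*$ and $L$.
\State \textbf{Scale the kernel.} Return $\hat W_{ij}=\W[\hat\rho,\hat\sigma](x_i,y_j)$.
\end{algorithmic}
\end{algorithm}

\section{Related Work}

\paragraph{Statistical Optimal Transport}
Rigollet and Stromme~\cite{RS} proved dimension-free $L^2$ bounds for the standard EOT plan. Leung, Okada and Wong~\cite{LOW} found its minimax Hellinger rate jointly in $m$ and $\varepsilon$, up to logarithms. Both works concern the plan between the sampling distributions, which is easy to estimate at fixed $\varepsilon$. Balakrishnan~\cite{bala} showed that accepting any valid transport map, optimal or not, does not remove the curse of dimensionality from map estimation. We also optimize over the target, but our obstruction comes from density invariance and persists at fixed $\varepsilon$.

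\paragraph{Removing the Sampling Density}
The reweighting in~\cite{LKL} descends from diffusion maps~\cite{CL}. Divol~\cite{divol} estimated the uniform measure of a $C^\ell$ manifold in Wasserstein distance at the nearly minimax rate $(\log m/m)^{\ell/d}$. Eldan~\cite{eldan} showed that polynomially many random points do not determine the volume of a convex body. The lower bounds in these works concern volume, and leave open whether another geometric target is easier. Bounded unknown sampling weights are also studied as a model of selection bias~\cite{MWZ}. We know of no earlier lower bound that covers all density-invariant plans.

\paragraph{Origins of the Techniques}
The first rule in Algorithm~\ref{alg} is a kernel version of the Steiner point. Its analysis extends to nonlinear test functions the telescoping argument that Bubeck et al.~\cite{BKLLS} used for nested convex bodies. The second rule is the capacity-achieving input of a Gaussian channel, as in reference priors~\cite{bernardo}. Our lower bounds use the absence of collisions, as in support-size estimation~\cite{RRSS}. They also borrow hypercube correlation arguments~\cite{BUV} and truncated Laplace laws~\cite{GDGK} from differential privacy. The contraction in Proposition~\ref{prop:stab} goes back to~\cite{FL}.

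\section{Density-Invariant EOT and Its Statistical Limits}

Throughout, $c$ and $C$ denote positive constants that depend only on $\varepsilon$, unless stated otherwise. We start with the stability estimate behind our upper bounds. Let $\Hs$ be the real reproducing kernel Hilbert space of $\K$ on $\R^D$, and define
\begin{equation}\label{eq:Delta}
\Delta(\rho,\rho')=\sup_{w\in\Hs}\frac{\big|\int e^{iw}\,d(\rho-\rho')\big|}{(1+\|w\|_\Hs)^2}.
\end{equation}

\begin{proposition}\label{prop:stab}
For probability measures on $\Ball$,
\[
\big\|\W[\rho,\sigma]-\W[\rho',\sigma']\big\|_\infty\le C\big(\Delta(\rho,\rho')+\Delta(\sigma,\sigma')\big),\qquad
\Big\|\int x\,d(\rho-\rho')\Big\|\le C\Delta(\rho,\rho').
\]
The empirical measure $\hat P$ of $m$ independent draws from $P$ satisfies $\E\Delta(\hat P,P)\le32/\sqrt m$.
\end{proposition}

The proof is in Supplement~\ref{sec:pf-stab}. In particular, standard EOT has expected entrywise error at most $C/\sqrt m$ uniformly over the following class.

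\begin{assump}\label{as:class}
$\M_x,\M_y\subset\Ball$ are smooth, compact, connected $d$-dimensional submanifolds without boundary. The densities $\mu,\nu$ are smooth and positive, with $\max\mu/\min\mu\le\kappa$ and $\max\nu/\min\nu\le\kappa$.
\end{assump}

\begin{assump}\label{as:size}
$d\ge2$, $D\ge5(d+1)$, $n\ge m\ge\kappa\ge2$, and $m$ exceeds a sufficiently large absolute constant.
\end{assump}

Both assumptions are in force from now on. The conditions on $d$ and $D$ are used only in the lower bounds. An \emph{instance} is a quadruple $(\M_x,\mu,\M_y,\nu)$ as in Assumption~\ref{as:class}, and suprema are taken over instances. An \emph{estimator} is any measurable function $\hat W\in\R^{m\times n}$ of the samples. As in~\cite{LKL}, we measure the error entrywise and up to a global factor:
\[
\Err(\hat W,\W)=\inf_{\lambda>0}\max_{i,j}\big|\lambda\hat W_{ij}-\W(x_i,y_j)\big|.
\]
Our upper bounds hold with $\lambda=1$.

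\begin{definition}\label{def:reg}
A manifold with a density is \emph{$(\ell,A)$-regular} if there are smooth maps $F:\R^{d+1}\to\R^D$ and $f:\R^{d+1}\to\R$ with the following properties. The manifold is $F(\Sph^d)$, and its density at $F(s)$ is $e^{f(s)}$. On $\Sph^d$ we have $\|F(s)-F(s')\|\ge\|s-s'\|/A$. The derivatives of $F$ and $f$ of orders $1,\dots,\ell$ have operator norm at most $A$. An instance is regular if both of its halves are.
\end{definition}

Such a manifold has intrinsic diameter at most $\pi A$. For $\ell\ge2$, its reach is at least $1/(2A^3)$ by Federer's criterion~\cite[Theorem 4.18]{federer}. We say that a lower bound \emph{holds under bounded geometry} if, for every $\ell$, it remains true over the $(\ell,A)$-regular instances, with $A$ depending only on $\ell$ and $\kappa$.

We first consider the plans of~\cite{LKL}. The proof is in Supplement~\ref{sec:pf-theta}.

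\begin{theorem}\label{thm:theta}
For every $\theta\in[0,1]$,
\[
c\min\{1,\theta\log\kappa\}-\frac Cn\ \le\ \inf_{\hat W}\sup\E\,\Err(\hat W,\W^{(\theta)})\ \le\ C\min\{1,\theta\log\kappa\}+\frac C{\sqrt m}.
\]
Standard EOT attains the upper bound. If $d\ge\log n$, the lower bound holds under bounded geometry.
\end{theorem}

Thus, for fixed $\theta>0$, uniform convergence cannot set in before $n=e^d$, even on regular instances and whatever the density estimator. We next allow the target to change.

\begin{definition}
A \emph{geometric target} is any map $\mathcal T$ that assigns to each pair $(\M_x,\M_y)$ a probability measure on $\M_x$ and a probability measure on $\M_y$. Its risk is
\[
\mathcal R_{m,n}(\mathcal T)=\inf_{\hat W}\sup\E\,\Err\big(\hat W,\W[\mathcal T(\M_x,\M_y)]\big).
\]
\end{definition}

No continuity or symmetry is required, and each measure may depend on both manifolds. The uniform measures give $\W^{(1)}$. The next theorem is our main result. It is proved in Supplement~\ref{sec:pf-main}.

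\begin{theorem}\label{thm:main}
We have
\begin{equation}\label{eq:main}
c\,\frac{\sqrt{\min\{D,L\}}}L\ \le\ \inf_{\mathcal T}\mathcal R_{m,n}(\mathcal T)\ \le\ C\,\frac{\sqrt{\min\{D,L\}}}L .
\end{equation}
Algorithm~\ref{alg} attains the upper bound, for a target that treats each manifold separately and commutes with rigid motions. If $d\ge\log n$, the lower bound holds under bounded geometry. Moreover, for fixed $d,D,\kappa$, every fixed geometric target satisfies $\liminf_{m\to\infty}\mathcal R_{m,m}(\mathcal T)>0$.
\end{theorem}

When $d\ge\log n$, the rate is $\sqrt{\log\kappa/\log m}$. The last assertion shows that an optimal target must change with the sample size, as that of Algorithm~\ref{alg} does. The algorithm fits the framework of~\cite{LKL}: it is their Algorithm~1 with $\theta=1$ and with $1/(m\hat\rho(\{x_i\}))$ and $1/(n\hat\sigma(\{y_j\}))$ in place of the density estimates. We use it to establish the rate and do not study its running time.

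Both bounds have a simple source. A nonuniform sample from a corrugated manifold looks like a uniform sample from a different manifold, so an invariant method must treat the two alike. About $L/k$ such exchanges carry the data along one edge of a $k$-dimensional cube, which gives the lower bound. Conversely, changing the density by a factor $\kappa$ is essentially no worse than changing the sample size by a factor $2\kappa$. This affects only a fraction $O(1/L)$ of the scales in~\eqref{eq:weights}.

We now fix the dimension and the regularity, and let $m$ grow. The proof is in Supplement~\ref{sec:pf-fixed}.

\begin{theorem}\label{thm:fixed}
Let $\kappa=2$ and $\ell\ge2$. There are positive constants $A,c_1,m_1$, depending only on $d,\ell,\varepsilon$, with the following property. For $m\ge m_1$, every geometric target $\mathcal T$ and every estimator $\hat W$, some $(\ell,A)$-regular instance satisfies
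\[
\E\,\Err\big(\hat W,\W[\mathcal T(\M_x,\M_y)]\big)\ge c_1\,\frac{m^{-4\ell/d}}{\log m}.
\]
\end{theorem}

So if the constants in a guarantee are to depend on only $\ell$ derivatives, the exponent $1/(d+2)$ can be improved by at most a factor $O(\ell)$. The rate $m^{-1/2}$ is out of reach for $d>8\ell$. We do not claim that the constant $4\ell$ is sharp. All our lower bounds concern uniform guarantees, and they are consistent with the convergence proved in~\cite{LKL} for each fixed instance.

\section{Aligning Translated Copies}

The experiment in~\cite[Section 4]{LKL} aligns a manifold with a translate of itself. We analyze this task without reference to any population target. Suppose that $\M_y=\M_x+t$ with $t$ unknown. Let $a\in\R^m$ and $b\in\R^n$ be probability vectors, and let $\pi$ be any coupling of them. The true partner of $x_i$ is $x_i+t$, and
\[
\sum_{i,j}\pi_{ij}\|y_j-x_i-t\|\ \ge\ \Big\|\sum_jb_jy_j-\sum_ia_ix_i-t\Big\|=:\mathrm{Drift}(a,b).
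\]
The drift is the systematic part of the matching error. Once the weights are chosen, no cost function or regularization can remove it.

Call the weights \emph{separate} if $a$ is a function of $\mathbf X$ and $b$ is a function of $\mathbf Y$. This covers the method of~\cite{LKL} for every $\theta$ and every density estimator applied to each dataset on its own. Call the weights \emph{joint} if both may depend on $(\mathbf X,\mathbf Y)$, as the marginals do in unbalanced optimal transport~\cite{chizat}.

\begin{theorem}\label{thm:shift}
Over the instances in which $\M_y$ is a translate of $\M_x$, and up to absolute constant factors,
\[
\inf_{\mathrm{separate}}\sup\E\,\mathrm{Drift}\asymp\frac{\sqrt{\min\{D,L\}}}L,\qquad
\inf_{\mathrm{joint}}\sup\E\,\mathrm{Drift}\asymp\frac1L .
\]
If $d\ge\log n$, both lower bounds hold under bounded geometry.
\end{theorem}

The proof is in Supplement~\ref{sec:pf-shift}. In high dimension, drift $\delta$ therefore costs $\kappa^{\Theta(1/\delta^2)}$ samples with separate weights and $\kappa^{\Theta(1/\delta)}$ with joint weights. The weights in our upper bounds match more than the means: after the shift by $t$, the two weighted samples are close in $\Delta$ at the same rates. We do not claim that unbalanced transport itself attains the joint rate.

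\begin{appendices}

\section{Details of the Constructions}

\subsection{Random Graphs over a Scaffold}

A \emph{scaffold} is a smooth, compact, connected $d$-manifold $\Sigma$ without boundary, lying in the ball of radius $1/2$ about the origin of $\R^{2d+2}$, together with finitely many smooth functions $\psi_j,\chi_j:\Sigma\to[0,1]$. We require $\sum_j\psi_j=1$, and $\chi_j=1$ on the support of $\psi_j$. Let $U$ be the uniform probability measure on $\Sigma$, and put
\[
I(s)=\{j:\chi_j(s)>0\},\qquad B=\max_s|I(s)|.
\]
Given \emph{labels} $\xi_j\in\R^k$ of norm at most $1/2$, define
\[
\xi(s)=\sum_j\psi_j(s)\xi_j,\qquad \M(\xi)=\{(s,\xi(s)):s\in\Sigma\}.
\]
We also call $\xi(s)$ the label of the point $(s,\xi(s))$. The volume element of $\M(\xi)$ is $J(s)\ge1$ times that of $\Sigma$. Both $\xi(s)$ and $J(s)$ depend only on those $\xi_j$ for which $s\in\operatorname{supp}\psi_j$.

Let $\bar J(s)$ bound $J(s)$ over all the labelings in use. We will always have $\int\bar J\,dU\le2$. Put
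\[
\eta=\iint\bar J(s)\bar J(s')\,\mathbf 1\{I(s)\cap I(s')\ne\emptyset\}\,dU(s)\,dU(s').
\]
For a finitely supported label law $p$, let $\E_p$ denote expectation over i.i.d.\ labels with law $p$. Define a probability measure $Q_p$ by
\[
\int\phi\,dQ_p=\frac1{z_p}\E_p\int\phi(s,\xi(s))J(s)\,dU(s),\qquad z_p=\E_p\int J\,dU\ge1 .
\]

For laws with the same support, let $d_H(p,q)=\log\big(\max(q/p)/\min(q/p)\big)$. Call $p$ and $q$ \emph{adjacent} if $d_H(p,q)\le B^{-1}\log\kappa$. For labels in their support, set
\[
\pi_{q|p}(s)=\prod_j\Big(1-\chi_j(s)+\chi_j(s)\frac{q(\xi_j)}{p(\xi_j)}\Big).
\]
Each factor lies in $[\min(q/p),\max(q/p)]$, an interval that contains $1$, and at most $B$ factors differ from $1$. Hence $\pi_{q|p}\le\kappa$, and the density on $\M(\xi)$ proportional to $\pi_{q|p}$ satisfies Assumption~\ref{as:class}. Note that $\pi_{p|p}=1$.

\begin{lemma}\label{lem:mimic}
(a) Let $q_1,\dots,q_T$ be adjacent to $p$. Draw i.i.d.\ labels from $p$. Given the labels, draw $T$ independent points of $\M(\xi)$, the $i$-th from the density proportional to $\pi_{q_i|p}$. The joint law of the points is within total variation distance $2T\kappa\sqrt\eta$ of $\bigotimes_iQ_{q_i}$.

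(b) For any label laws $p,p'$ in use, $\TV(Q_p,Q_{p'})\le4B\,\TV(p,p')$.
\end{lemma}

\begin{proof}
(a) Fix $s$. If $s\in\operatorname{supp}\psi_j$, the $j$-th factor of $\pi_{q|p}(s)$ is $q(\xi_j)/p(\xi_j)$. The other factors have mean one and involve other labels. So for bounded $\phi$,
\begin{equation}\label{eq:tilt}
\E_p\big[\phi(s,\xi(s))J(s)\pi_{q|p}(s)\big]=\E_q\big[\phi(s,\xi(s))J(s)\big].
\end{equation}
Put $f_i=J\pi_{q_i|p}/z_{q_i}\le\kappa\bar J$ and $Y_i=\int f_i\,dU$. Then $\E_pY_i=1$. Since $f_i(s)$ depends only on the labels indexed by $I(s)$, we have $\operatorname{Var}Y_i\le\kappa^2\eta$.

The law $\mathbb P$ of $(\xi,s_1,\dots,s_T)$ has density $\prod_if_i(s_i)/Y_i$ with respect to the product of the law of the labels and $U^{\otimes T}$. Let $E$ be the event that the sets $I(s_i)$ are pairwise disjoint. Since $f_i/Y_i\le\kappa\bar J$, we have $\mathbb P(E^c)\le T^2\kappa^2\eta/2$.

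Let $\mathbb Q$ be the measure with density $\mathbf 1_E\prod_if_i(s_i)$. By independence and~\eqref{eq:tilt}, the measure it induces on the observed points is $\bigotimes_iQ_{q_i}$ restricted to $E$. The common part $\mathbb P\wedge\mathbb Q$ has mass
\[
\E_{\mathbb P}\Big[\mathbf 1_E\min\Big\{1,\prod_iY_i\Big\}\Big]\ge1-\mathbb P(E^c)-\sum_i\E_p(1-Y_i)_+\ge1-\tfrac12T^2\kappa^2\eta-T\kappa\sqrt\eta .
\]
Its image is dominated by both laws in the statement. This proves (a) when $T\kappa\sqrt\eta\le1$, and otherwise (a) is trivial.

(b) At most $B$ labels matter at each $s$. So the measures $z_pQ_p$ and $z_{p'}Q_{p'}$ differ in $L^1$ norm by at most $2B\,\TV(p,p')\int\bar J\,dU$. Both have mass at least one, so normalizing at most doubles this norm.
\end{proof}

The next lemma compares medians, so that total variation errors do not accumulate along a chain of laws.

\begin{lemma}\label{lem:median}
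Let $\hat\gamma,\hat\gamma'$ be real statistics of samples of sizes $m,m'$, each allowed its own independent randomness. Let $q$ be adjacent to $p$. On $\M(\xi)$, draw the first sample uniformly, and draw the second independently from the density proportional to $\pi_{q|p}$. Suppose that for all labelings from the support of $p$, the event $|\hat\gamma-\hat\gamma'|>\delta$ has probability at most $0.04$. Let $q'$ be a label law with
\[
2(m+m')\kappa\sqrt\eta+4Bm'\,\TV(q,q')\le0.2 .
\]
Then every median of $\hat\gamma$ under $Q_p^{\otimes m}$ is within $\delta$ of every median of $\hat\gamma'$ under $Q_{q'}^{\otimes m'}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mimic}, the event has probability at most $0.24$ under $Q_p^{\otimes m}\otimes Q_{q'}^{\otimes m'}$. The two statistics are independent under this law. If their medians differed by more than $\delta$, the probability would be at least $1/4$.
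\end{proof}

\subsection{A Sphere with Blisters}

Fix a smooth $\varphi:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Given centers $o_j\in\Sph^d$ and a radius $r$, put
\begin{equation}\label{eq:bump}
\varphi_{j,i}(s)=\varphi(\|s-o_j\|/r-i),\qquad i=1,\dots,4 .
\end{equation}
This function equals $1$ within distance $ir$ of $o_j$ and vanishes beyond distance $(i+1)r$. Its derivative of order $l$ has operator norm at most $C_lr^{-l}$, in every dimension.

\begin{lemma}\label{lem:blister}
For every $N$ above an absolute constant $N_0$, there is a scaffold with indices $0,\dots,N$ and $B=2$ that has the following properties.
\begin{enumerate}
\item It contains disjoint sets $\Sigma_1,\dots,\Sigma_N$ of equal measure, called blisters, with $I(s)=\{j\}$ and $\bar J=1$ on $\Sigma_j$.
\item The integral of $\bar J\,dU$ outside the blisters is at most $C/\sqrt N\le1/2$, and $\eta\le C/\sqrt N$, with $C$ absolute.
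\item The manifolds $\M(\xi)$ with densities proportional to $\pi_{q|p}$ are $(\ell,A)$-regular, where $A$ depends only on $\ell$, $\kappa$ and an upper bound for $N^{1/d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r=N^{-1/d}/12$. A maximal $12r$-separated subset of the unit ball of $\R^d$ has at least $N$ points. Lifting $N$ of them to a hemisphere gives $12r$-separated centers $o_1,\dots,o_N\in\Sph^d$. Define
\[
\Theta(s)=\frac6r\sum_{j=1}^N\varphi_{j,1}(s)(s-o_j),\qquad \Sigma=\Big\{\tfrac1{26}\big(s,\Theta(s)\big):s\in\Sph^d\Big\}.
\]
Since $\|\Theta\|\le12$, the manifold $\Sigma$ lies in the ball of radius $1/2$. Using $s\in\Sph^d$ as a coordinate on $\Sigma$, set
\[
\psi_j=\varphi_{j,3},\quad\chi_j=\varphi_{j,4}\quad(j\ge1),\qquad
\psi_0=1-\sum_{j\ge1}\varphi_{j,3},\quad\chi_0=1-\sum_{j\ge1}\varphi_{j,2}.
\]
This is a scaffold with $B=2$. The sets $\Sigma_j=\{\|s-o_j\|\le2r\}$ are congruent. On $\Sigma_j$ we have $I(s)=\{j\}$ and $\xi(s)=\xi_j$, which proves the first claim.

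Let $V_d$ be the volume of the unit $d$-ball. The cap $\{\|s-o_j\|\le r\}$ has volume at least $(r/2)^dV_d$, and $\Theta$ stretches it by the factor $6/r$. Before the scaling by $1/26$, each blister therefore has volume at least $3^dV_d\ge2(d+1)V_d\ge\operatorname{Vol}(\Sph^d)$.

Outside the blisters $\Theta=0$, so that region has $U$-measure at most $1/N$. There $\xi$ is locally of the form $\xi_0+\psi_j(\xi_j-\xi_0)$, whose differential has rank at most one. Hence we may take $\bar J=C/r\le12C\sqrt N$, which gives the bound on the integral. If $I(s)$ meets $I(s')$, then the two points share a blister or one of them lies outside the blisters. Thus $\eta\le1/N+C/\sqrt N$.

The third claim follows from the derivative bounds for~\eqref{eq:bump}. Indeed, only one center is active near each point, and $\kappa^{-1/2}\le q/p\le\kappa^{1/2}$.
\end{proof}

By the \emph{standard scaffold} we mean this scaffold with $N$ a multiple of $k+1$ in $[C_0n^8,2C_0n^8]$. Since $\kappa\le n$, a large absolute constant $C_0$ gives
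\begin{equation}\label{eq:small}
4n\kappa\sqrt\eta\le0.02 .
\end{equation}
If $d\ge\log n$, then $N^{1/d}$ is bounded by an absolute constant. Every lower bound proved with the standard scaffold then holds under bounded geometry.

\subsection{Two Families of Label Laws}

\paragraph{The cube.}
Let $1\le k\le L$, $\omega=1/(2\sqrt k)$ and $\beta=48k^{-1}\log m$. For $z\in[-1,1]^k$, let $q_z$ give the label $\omega z'$, $z'\in\{\pm1\}^k$, probability proportional to $e^{\beta\langle z,z'\rangle}$. For a vertex $z$, let $q_z^\circ$ be $q_z$ conditioned on $z'$ differing from $z$ in at most $k/32$ coordinates. Under $q_z$, the coordinates differ independently with probability at most $e^{-2\beta}$. Since $2^k\le\kappa^L=m$,
\begin{equation}\label{eq:cubeTV}
\TV(q_z,q_z^\circ)\le2^ke^{-\beta k/16}\le m^{-2}.
\end{equation}

On a scaffold from Lemma~\ref{lem:blister}, each $\xi(s)$ is a convex combination of at most two labels. If the labels come from $q_z^\circ$, then $\xi(s)$ differs from $\omega z$ in at most $k/16$ coordinates. Write $\xi^{(l)}$ for the $l$-th coordinate. For any $G:[-\omega,\omega]\to[-1,1]$ with $G(\pm\omega)=\pm1$, it follows that
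\begin{equation}\label{eq:faithful}
\frac1k\sum_{l=1}^k\big(1-z_lG(\xi^{(l)}(s))\big)\le\frac18\qquad\text{for every }s .
\end{equation}

\begin{lemma}\label{lem:cube}
Use a scaffold from Lemma~\ref{lem:blister}. Let $\hat\gamma\in[-1,1]^k$ be a possibly randomized statistic of $m$ points, and let $F_l(q)$ be a median of $\hat\gamma_l$ under $Q_q^{\otimes m}$. Suppose that
\begin{enumerate}
\item[(i)] $|F_l(q_z)-F_l(q_{z'})|\le2\delta$ for all $l$ whenever $q_z$ and $q_{z'}$ are adjacent;
\item[(ii)] for every vertex $z$, we have $k^{-1}\sum_l(1-z_l\hat\gamma_l)\le1/8+\delta$ with probability at least $0.96$ under $Q_{q_z^\circ}^{\otimes m}$.
\end{enumerate}
Then $\delta\ge k/(800L)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:cubeTV} and Lemma~\ref{lem:mimic}(b), the event in (ii) has probability at least $0.96-8/m\ge0.95$ under $Q_{q_z}^{\otimes m}$. So $k^{-1}\sum_l(1-z_l\hat\gamma_l)$ has mean at most $0.225+\delta$. A median of a nonnegative variable is at most twice its mean. Hence
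\begin{equation}\label{eq:corr}
\frac1k\sum_lz_lF_l(q_z)\ge0.55-2\delta .
\end{equation}
Next, $d_H(q_z,q_{z'})=2\beta\|z-z'\|_1$. An edge of the cube therefore splits into $\lceil8\beta/\log\kappa\rceil\le385L/k$ steps between adjacent laws. By (i), its endpoints satisfy
\begin{equation}\label{eq:edge}
|F_l(q_z)-F_l(q_{z'})|\le770\,\delta L/k .
\end{equation}
Pair the vertices along direction $l$. By~\eqref{eq:edge}, the average of $z_lF_l(q_z)$ over all vertices is at most $385\,\delta L/k$. Together with~\eqref{eq:corr}, this gives $0.55\le387\,\delta L/k$.
\end{proof}

\paragraph{The ladder.}
Let $k=1$, let $\tau,h>0$, and put $K=\lceil2\tau^{-1}\log m\rceil$. For $i\in\mathbb Z$, define two laws on $\{hl:l\in\mathbb Z,\ |l-i|\le K\}$ by
\[
p_i(hl)\propto e^{-\tau|l-i|},\qquad p_i^+(hl)\propto e^{-\tau|l-i-1|}.
\]
The unnormalized weights of $p_i^+$ and $p_{i+1}$ have total mass at least one. They differ only at two endpoints, where they are at most $e^{-\tau K}$. Thus
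\begin{equation}\label{eq:ladder}
d_H(p_i,p_i^+)\le2\tau,\qquad\TV(p_i^+,p_{i+1})\le2m^{-2}.
\end{equation}

\subsection{Reading Label Averages from the Plan}\label{sec:read}

Let $1\le k\le\min\{D/5,L\}$. Then $\R^D$ contains the orthogonal sum $\R^{2d+2}\oplus\R^{2d+2}\oplus\R^k$. We place the scaffold of $\M_x$ in the first summand, that of $\M_y$ in the second, and all labels in the third. The labels of $\M_x$ lie in $[-\omega,\omega]^k$.

The manifold $\M_y$ is deterministic and carries the uniform density. It uses a scaffold from Lemma~\ref{lem:blister}, with $N$ a multiple of $k+1$ and $\xi_0=0$. Each of the labels $0,e_1/2,\dots,e_k/2$ is placed on $N/(k+1)$ blisters, where $e_1,\dots,e_k$ is the standard basis. Each of these labels has probability at least $1/(2k+2)$. Since $k\le\log_2m$, all of them occur in $\mathbf Y$ with probability at least $0.99$. We regard $\mathbf Y$ as auxiliary randomness.

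Let $\W=\W[\rho,\sigma]$ for some $\rho$ on $\M_x$ and $\sigma$ on $\M_y$, and write $\xi(x)$ for the label of $x$. The inner product $\langle x,y\rangle$ involves only the labels, and $\int\W(x,y)\,d\rho(x)=1$. So $\W(\cdot,y)$ depends only on the label of $y$. If $y^0$ has label $0$ and $y^l$ has label $e_l/2$, then
\begin{equation}\label{eq:ratio}
\W(x,y^l)=\W(x,y^0)\,\frac{e^{\xi^{(l)}(x)/\varepsilon}}{\int e^{\xi^{(l)}/\varepsilon}\,d\tilde\rho},\qquad \tilde\rho=\W(\cdot,y^0)\rho .
\end{equation}
Here $\tilde\rho$ is a probability measure on $\M_x$. Define
\[
G(u)=\frac{e^{u/\varepsilon}-\cosh(\omega/\varepsilon)}{\sinh(\omega/\varepsilon)},\qquad\gamma_l=\int G(\xi^{(l)})\,d\tilde\rho .
\]
The function $G$ is increasing, and $G(\pm\omega)=\pm1$.

\begin{lemma}\label{lem:read}
Every estimator $\hat W$ determines a statistic $\hat\gamma\in[-1,1]^k$ with the following property. If $\E\,\Err(\hat W,\W)\le R$, then with probability at least $0.98$,
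\[
\max_l|\hat\gamma_l-\gamma_l|\le\delta:=C\sqrt k\,R .
\]
\end{lemma}

\begin{proof}
Suppose that $\mathbf Y$ contains points $y^0,\dots,y^k$ as above. By~\eqref{eq:ratio},
\[
\gamma_l=\frac{e^{\xi^{(l)}(x_1)/\varepsilon}\,\W(x_1,y^0)/\W(x_1,y^l)-\cosh(\omega/\varepsilon)}{\sinh(\omega/\varepsilon)} .
\]
Define $\hat\gamma_l$ by inserting the corresponding entries of $\hat W$ and clipping to $[-1,1]$. Set it to $0$ when this is undefined. By~\eqref{eq:bounds} below, $c\le\W\le C$. So if $\Err$ is below a small constant, the ratio of entries has error at most $C\,\Err$. Since $\sinh(\omega/\varepsilon)\ge c/\sqrt k$, we get $|\hat\gamma_l-\gamma_l|\le C\sqrt k\,\Err$. For larger $\Err$ this bound is trivial. Finally, $\Err\le100R$ with probability at least $0.99$.
\end{proof}

\section{Proofs and Auxiliary Results}

\subsection{Proof of Proposition~\ref{prop:stab}}\label{sec:pf-stab}

\begin{proof}
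\emph{Sampling.} Let $\mathcal G$ be the unit ball of $\Hs$, or the set of unit linear functionals on $\Ball$. In both cases the Rademacher average of $\mathcal G$ is at most $m^{-1/2}$. For Lipschitz $\phi:[-1,1]\to\R$, symmetrization and contraction~\cite[Theorem 4.12]{LT} give
\begin{equation}\label{eq:rad}
\E\sup_{f\in\mathcal G}\Big|\int\phi\circ f\,d(\hat P-P)\Big|\le4\operatorname{Lip}(\phi)/\sqrt m .
\end{equation}
Apply this to the real and imaginary parts in~\eqref{eq:Delta}. The shell $2^j\le1+\|w\|_\Hs<2^{j+1}$ contributes at most $8\cdot2^{j+1}4^{-j}/\sqrt m$. The sum over $j\ge0$ is $32/\sqrt m$.

\emph{Smooth test functions.} Let $\chi\in C_c^\infty(\R^2)$, and let $w_1,w_2$ lie in the unit ball of $\Hs$. Fourier inversion gives
\begin{equation}\label{eq:smooth}
\Big|\int\chi(w_1,w_2)\,d(\rho-\rho')\Big|\le C_\chi\Delta(\rho,\rho').
\end{equation}
On $\Ball\times\Ball$ we have $k_0:=e^{-4/\varepsilon}\le\K\le1$. For a unit vector $e$, we have $\langle e,x\rangle=\frac\varepsilon4\log\big(\K(x,e)/\K(x,-e)\big)$. So~\eqref{eq:smooth} proves the bound on the means.

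\emph{Stability.} Write $\W=u\K v$ and $\W'=u'\K v'$ for the two plans, and put $\delta=\Delta(\rho,\rho')+\Delta(\sigma,\sigma')$. Normalize $\int v\,d\sigma=1$. Then $1/u=\int\K(\cdot,y)v(y)\,d\sigma(y)$ lies in the unit ball of $\Hs$, and takes values in $[k_0,1]$ on $\Ball$. It follows that
\begin{equation}\label{eq:bounds}
k_0\le v\le k_0^{-1},\qquad k_0^2\le\W\le k_0^{-2}.
\end{equation}
Let $R(y)=\int\W(x,y)\,d\rho'(x)$. Applying~\eqref{eq:smooth} to the quotient of $\K(\cdot,y)$ and $1/u$ gives $|R-1|\le C\delta$. By~\eqref{eq:bounds}, $|\log R|\le C\delta$. Moreover,
\[
\log\frac{v(y)}{v'(y)}=\log R(y)+\log\frac{\int\K(x,y)u'(x)\,d\rho'(x)}{\int\K(x,y)u(x)\,d\rho'(x)}
=\log R(y)+\int_0^1\!\!\int\log\frac{u'}u\,d\pi_{s,y}\,ds,
\]
where $\pi_{s,y}$ is the probability measure proportional to $\K(\cdot,y)u^{1-s}(u')^s\rho'$. It dominates $k_0$ times a probability measure that does not depend on $y$. Writing $\osc$ for the supremum minus the infimum over $\Ball$, we obtain
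\[
\osc\log(v/v')\le C\delta+(1-k_0)\osc\log(u/u').
\]
The same holds with the roles of $u$ and $v$ exchanged. So both oscillations, and that of $\log(\W/\W')$, are at most $C\delta$. Finally, $R(y)$ is the mean of $(\W/\W')(\cdot,y)$ under the probability measure $\W'(\cdot,y)\rho'$. Hence $|\log(\W/\W')|\le C\delta$, and~\eqref{eq:bounds} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:theta}}\label{sec:pf-theta}

\begin{proof}
\emph{Upper bound.} Each marginal of $\W^{(\theta)}$ dominates $\kappa^{-\theta}$ times the corresponding sampling distribution. Their total variation distance is thus at most $1-\kappa^{-\theta}\le\min\{1,\theta\log\kappa\}$. Since $\Delta\le2\,\TV$, Proposition~\ref{prop:stab} gives the claim.

\emph{Lower bound.} Use Supplement~\ref{sec:read} with $k=1$ and the standard scaffold for both manifolds. Let $q$ be uniform on $\{\pm1/2\}$, and let $p$ be the law on this set with $p(1/2)/p(-1/2)=\sqrt\kappa$. These laws are adjacent. Consider two priors on $(\M_x,\mu)$. Under the first, the labels are drawn from $q$ and $\mu$ is uniform. Under the second, they are drawn from $p$ and $\mu\propto\pi_{q|p}$. By Lemma~\ref{lem:mimic} and~\eqref{eq:small}, the two laws of the data are within total variation distance $0.04$.

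Let $\rho,\sigma$ be the marginals of $\W^{(\theta)}$, and let $\alpha$ be the $\rho$-mass of the label $1/2$. Both marginals give mass $O(\kappa/\sqrt N)=O(1/n)$ to the region outside the blisters. By Chebyshev's inequality, with probability at least $0.99$ the fraction of blisters labeled $1/2$ is within $5/\sqrt N$ of its mean. Under the second prior, $\rho$ gives the $j$-th blister mass proportional to $(q(\xi_j)/p(\xi_j))^{1-\theta}$. On this event, therefore, $\alpha$ is within $O(\kappa^2/\sqrt N)=O(1/n)$ of
\[
\alpha_0=\frac12\quad\text{under the first prior},\qquad
\alpha_1=\frac{\kappa^{\theta/2}}{1+\kappa^{\theta/2}}\quad\text{under the second}.
\]

By~\eqref{eq:bounds}, $\tilde\rho$ gives the labels $\pm1/2$ the masses $(1\pm\gamma_1)/2+O(1/n)$. The measure $\sigma$ gives mass $1/2+O(1/n)$ to each of the labels $0$ and $1/2$. Since $\rho=\int\W(\cdot,y)\rho\,d\sigma(y)$, equation~\eqref{eq:ratio} yields $\alpha=\Phi(\gamma_1)+O(1/n)$, where
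\[
\Phi(\gamma)=\frac{1+\gamma}4+\frac12\cdot\frac{(1+\gamma)e^{1/\varepsilon}}{(1+\gamma)e^{1/\varepsilon}+1-\gamma}
\]
is $C$-Lipschitz on $[-1,1]$.

Let an estimator have worst-case expected error $R$. By Lemma~\ref{lem:read}, under each prior $\Phi(\hat\gamma_1)$ is within $C(R+1/n)$ of the corresponding value $\alpha_0$ or $\alpha_1$, with probability at least $0.97$. The total variation bound forces these two events to intersect. Hence $C(R+1/n)\ge\alpha_1-\alpha_0\ge c\min\{1,\theta\log\kappa\}$.
\end{proof}

\subsection{Auxiliary Lemmas for the Proof of Theorem~\ref{thm:main}}

Let $S_j(P)$ be the set of $2^j$ independent draws from $P$. For a measurable function $f$ on the nonempty finite subsets of $\Ball$, put
\[
\bar f(P)=\frac1{j_*+1}\sum_{j=0}^{j_*}\E f(S_j(P)).
\]
Call $f$ \emph{$\zeta$-increasing} if $f(S)\le f(S')+\zeta$ whenever $S\subset S'$.

\begin{lemma}\label{lem:average}
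If $f$ is $\zeta$-increasing, $|f|\le V$, and $P/\kappa\le P'\le\kappa P$, then $|\bar f(P)-\bar f(P')|\le\zeta+20V/L$.
\end{lemma}

\begin{proof}
Let $r=\lceil\log_2(2\kappa)\rceil$. The law $P$ is a mixture in which $P'$ has weight $1/\kappa$. So $S_{j+r}(P)$ contains a binomial number of independent draws from $P'$, with mean at least $2^{j+1}$. By the Chernoff bound, we can couple the samples so that $S_j(P')\subset S_{j+r}(P)$ except with probability $e^{-2^j/4}$. Therefore
\[
\E f(S_j(P'))\le\E f(S_{j+r}(P))+\zeta+2Ve^{-2^j/4}.
\]
Sum over $0\le j\le j_*$. Shifting the index by $r$ changes the sum by at most $2Vr$, and $\sum_{j\ge0}e^{-2^j/4}<2$. Hence $\bar f(P')-\bar f(P)\le\zeta+2V(r+2)/(j_*+1)$. Now use $r+2\le5\log_2\kappa$ and $j_*+1\ge\frac12\log_2m$, and then exchange $P$ and $P'$.
\end{proof}

The quantity $\Delta(\rho,\rho')$ is the supremum of $\int\phi\,d(\rho-\rho')$ over the functions
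\begin{equation}\label{eq:test}
\phi(x)=\frac{\cos(w(x)+b)}{(1+\|w\|_\Hs)^2},\qquad w\in\Hs\setminus\{0\},\ b\in\R .
\end{equation}

\begin{lemma}\label{lem:select}
For $\phi$ as in~\eqref{eq:test}, the function $f(S)=\int\phi\,d\rho_S$ is a difference of two $\zeta$-increasing functions bounded by $V$. For the first rule of Algorithm~\ref{alg} one can take $\zeta=0$ and $V=C\sqrt D$. For the second rule one can take $\zeta=e/\sqrt L$ and $V=2\sqrt L$.
\end{lemma}

\begin{proof}
Realize $g(x)=Z(\K(x,\cdot))$, where $Z$ is the centered Gaussian process on $\Hs$ with $\E Z(w)Z(w')=\langle w,w'\rangle_\Hs$. Then $\E[Z(w)g(x)]=w(x)$.

\emph{First rule.} The maximizer $x_S$ of $g$ on $S$ is almost surely unique, because $g(x)-g(x')$ is nondegenerate for $x\ne x'$. Put $w_0=w/\|w\|_\Hs$ and $Z_0=Z(w_0)$. Then $|w_0|\le1$, and $g^\perp=g-Z_0w_0$ is independent of the standard normal variable $Z_0$. Let $\psi$ be smooth and convex on $[-1,1]$, with $|\psi'|\le2$. We claim that
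\[
\Psi_\psi(S)=\E\Big[2|Z_0|\max_Sg-\psi(w_0(x_S))\Big]
\]
is increasing in $S$.

Fix $g^\perp$, and let $M_S(s)=\max_S(g^\perp+sw_0)$ for $s\in\R$. This function is convex and piecewise linear, and $M_S'(Z_0)=w_0(x_S)$ almost surely. For $S\subset S'$, put $\Gamma=M_{S'}-M_S\ge0$ and $H=\psi'(M_{S'}')$. Then $H$ is a nondecreasing step function with $|H|\le2$. Let $\mathsf n$ be the standard normal density. Convexity of $\psi$ and integration by parts give
\[
\int\big(\psi(M_{S'}')-\psi(M_S')\big)\mathsf n\,ds\le\int H\,\Gamma'\mathsf n\,ds
=-\int\Gamma\mathsf n\,dH+\int sH\,\Gamma\mathsf n\,ds\le2\int|s|\,\Gamma\mathsf n\,ds .
\]
Averaging over $g^\perp$ proves the claim.

Now $\phi=\chi(w_0)$ for a function $\chi$ with $|\chi|,|\chi'|,|\chi''|\le1$. The claim applies to $\psi_0(u)=u^2/2$ and to $\psi_1=\psi_0-\chi$, and $f=\Psi_{\psi_1}-\Psi_{\psi_0}$.

It remains to bound these two functions. We have $\E(g(x)-g(x'))^2\le2\|x-x'\|^2/\varepsilon$. The Sudakov--Fernique comparison with a linear Gaussian process gives $0\le\E\max_Sg\le\sqrt{2D/\varepsilon}$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}(\max_Sg)\le1$. By Cauchy--Schwarz, $|\Psi_{\psi_0}|,|\Psi_{\psi_1}|\le C\sqrt D$.

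\emph{Second rule.} Each $\Lambda_{\beta,\rho}$ has mean one. By convexity, $0\le\E[\Lambda_{\beta,\rho}\log\Lambda_{\beta,\rho}]\le\beta^2/2$. So $0\le\mathcal E\le1$, and $\mathcal E$ is continuous on the probability measures on $S$.

Let $\bar\rho=(\rho+\rho')/2$. The midpoint gap of $\rho\mapsto\E[\Lambda_{\beta,\rho}\log\Lambda_{\beta,\rho}]$ is the average of the Kullback--Leibler divergences of $\Lambda_{\beta,\rho}$ and $\Lambda_{\beta,\rho'}$ from $\Lambda_{\beta,\bar\rho}$. By Pinsker's inequality, for every $\beta$,
\[
\mathrm{Gap}:=\tfrac12\mathcal E(\rho)+\tfrac12\mathcal E(\rho')-\mathcal E(\bar\rho)\ge\frac1{8\beta^4}\big(\E|\Lambda_{\beta,\rho}-\Lambda_{\beta,\rho'}|\big)^2 .
\]
A Gaussian integral gives
\[
\E\big[e^{iZ(w)/\beta}\Lambda_{\beta,\rho}\big]=e^{-\|w\|_\Hs^2/(2\beta^2)}\int e^{iw}\,d\rho .
\]
For each $w$, take $\beta=\lfloor\|w\|_\Hs\rfloor+1$. The last two displays then show that $\Delta(\rho,\rho')^2\le8e\cdot\mathrm{Gap}$. Functions in $\Hs$ take arbitrary values on a finite set, so $\Delta$ separates measures on $S$. Hence the minimizer $\rho_S$ is unique.

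Write $\mathcal E_S=\mathcal E(\rho_S)$. If $S\subset S'$, the midpoint of $\rho_S$ and $\rho_{S'}$ is supported on $S'$. Their gap is therefore at most $(\mathcal E_S-\mathcal E_{S'})/2$, and
\[
f(S)-f(S')\le2\sqrt{e(\mathcal E_S-\mathcal E_{S'})}\le\sqrt L\,(\mathcal E_S-\mathcal E_{S'})+e/\sqrt L .
\]
So the required functions are $f(S)-\sqrt L\,\mathcal E_S$ and $-\sqrt L\,\mathcal E_S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}

\begin{proof}
\emph{Upper bound.} Define the probability measure
\[
\mathsf T(P)=\frac1{j_*+1}\sum_{j=0}^{j_*}\E\rho_{S_j(P)} .
\]
Let $U_x,U_y$ be the uniform measures on the manifolds, and take $\mathcal T(\M_x,\M_y)=(\mathsf T(U_x),\mathsf T(U_y))$. The weights of $\rho_S$ depend only on the distances within $S$, so $\mathsf T$ commutes with rigid motions.

Let $P_x$ be the sampling distribution on $\M_x$. Then $U_x/\kappa\le P_x\le\kappa U_x$. Lemmas~\ref{lem:average} and~\ref{lem:select} give
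\[
\Delta(\mathsf T(P_x),\mathsf T(U_x))\le C\sqrt{\min\{D,L\}}/L .
\]

For the sampling error we use Hoeffding's blocking argument~\cite{hoeffding}. Fix $j\le j_*$. Permute $\mathbf X$ at random, and form $\lfloor m/2^j\rfloor\ge\sqrt m/2$ disjoint blocks of size $2^j$. Draw one point from $\rho_S$ for each block $S$. These points are i.i.d.\ with law $\E\rho_{S_j(P_x)}$. Given $\mathbf X$, the mean of their empirical measure is the average of $\rho_S$ over all $S\subset\mathbf X$ of size $2^j$. By Jensen's inequality and Proposition~\ref{prop:stab}, $\E\Delta(\hat\rho,\mathsf T(P_x))\le Cm^{-1/4}$. Since $m^{-1/4}\le2^{-L/4}\le C/L$, we conclude that
\begin{equation}\label{eq:upper}
\E\Delta(\hat\rho,\mathsf T(U_x))\le C\sqrt{\min\{D,L\}}/L .
\end{equation}
The same holds for $\hat\sigma$. Proposition~\ref{prop:stab} now gives the upper bound in~\eqref{eq:main}.

\emph{Lower bound.} Let $k=\lfloor\min\{D/5,L\}\rfloor$. Use Supplement~\ref{sec:read} with standard scaffolds. Fix a geometric target and an estimator with worst-case expected error $R$. Let $\hat\gamma$ and $\delta=C\sqrt kR$ be as in Lemma~\ref{lem:read}.

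Because the target is geometric, $\gamma$ depends on $\M_x$ but not on $\mu$. Run the estimator independently for two admissible densities on the same $\M_x$. With probability at least $0.96$, the two values of $\hat\gamma_l$ differ by at most $2\delta$. By~\eqref{eq:small}, Lemma~\ref{lem:median} applies with $q'=q$ and gives hypothesis (i) of Lemma~\ref{lem:cube}.

If the labels are drawn from $q_z^\circ$, then integrating~\eqref{eq:faithful} against $\tilde\rho$ gives $k^{-1}\sum_l(1-z_l\gamma_l)\le1/8$. Take $\mu$ uniform. Lemma~\ref{lem:read}, Lemma~\ref{lem:mimic}(a) and~\eqref{eq:small} then give hypothesis (ii). Thus $C\sqrt kR\ge k/(800L)$, which is the lower bound in~\eqref{eq:main}.

\emph{A fixed target.} Suppose that $\liminf_m\mathcal R_{m,m}(\mathcal T)=0$. Take $k=1$, and fix a size $m$ and an estimator for which $\delta\le0.01$. Keep $L$ and the laws $q_z$ that belong to this $m$. Consider any estimator at a size $m'>m$, with corresponding quantity $\delta'$. Use the standard scaffolds for $n=m'$, and let $F$ and $F'$ be the medians of the two statistics.

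Inequality~\eqref{eq:corr} for the first estimator gives $F(q_1)-F(q_{-1})\ge1.1-4\delta$. Lemma~\ref{lem:median} with $p=q=q'$ gives $|F(q_z)-F'(q_z)|\le\delta+\delta'$. The second estimator satisfies $|F'(q_z)-F'(q_{z'})|\le2\delta'$ for adjacent laws, so the chain that proved~\eqref{eq:edge} gives $F'(q_1)-F'(q_{-1})\le770L\delta'$. Together these yield $1-2\delta'\le770L\delta'$. Hence $\delta'\ge1/(772L)$ for every $m'>m$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{sec:pf-fixed}

\begin{proof}
Here constants may depend on $d,\ell,\varepsilon$, and $m$ is large. Use Supplement~\ref{sec:read} with $k=1$. For $\M_y$, let $N$ be a fixed even number above $N_0$, so that $\M_y$ is regular.

For $\M_x$ we use a different scaffold. Let $\Sigma=\frac12\Sph^d$, with coordinate $s\in\Sph^d$, and let the $o_j$ form a maximal $r$-separated subset of $\Sph^d$. In the notation~\eqref{eq:bump}, put
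\[
\psi_j=\varphi_{j,1}\Big/\sum_i\varphi_{i,1},\qquad\chi_j=\varphi_{j,2}.
\]
The denominator is at least one, and $B\le C$. Derivatives of order $l\le\ell$ of $\psi_j$ and $\chi_j$ are $O(r^{-l})$.

Use the ladder with $\tau=r^\ell$ and $h=r^\ell/(2K)$. Let $|i|\le i_*:=\lfloor1/(4h)\rfloor$. The labels in the support of $p_i$ lie within $r^\ell$ of $hi$, and $|p_i^+/p_i-1|\le Cr^\ell$. So $\xi-hi$ and $\log\pi_{p_i^+|p_i}$ have bounded derivatives up to order $\ell$. Extending them radially with a cutoff shows that the instances are $(\ell,A)$-regular for a constant $A$.

For small $r$ we may take $\bar J=2$, and $p_i,p_i^+$ are adjacent by~\eqref{eq:ladder}. If $I(s)$ meets $I(s')$, then $\|s-s'\|\le6r$, so $\eta\le Cr^d$. Choose $r=cm^{-2/d}$ with $c$ so small that $8m\sqrt\eta\le0.1$.

Let $R$ be the largest expected error over these finitely many instances, and let $\delta=CR$ be as in Lemma~\ref{lem:read}. Let $F_i$ be a median of $\hat\gamma_1$ under $Q_{p_i}^{\otimes m}$. As before, $\gamma_1$ does not depend on $\mu$. By~\eqref{eq:ladder}, Lemma~\ref{lem:median} applies to $(p,q,q')=(p_i,p_i^+,p_{i+1})$ and gives $|F_{i+1}-F_i|\le2\delta$ for $-i_*\le i<i_*$.

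The labels of $p_{i_*}$ lie in $[1/8,1/2]$, so for them $\gamma_1\ge G(1/8)$. Lemmas~\ref{lem:read} and~\ref{lem:mimic}(a) give $F_{i_*}\ge G(1/8)-\delta$. Likewise $F_{-i_*}\le G(-1/8)+\delta$. Hence $(4i_*+2)\delta\ge G(1/8)-G(-1/8)$, and
\[
R\ge ch\ge c\,\frac{r^{2\ell}}{\log m}\ge c\,\frac{m^{-4\ell/d}}{\log m}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shift}}\label{sec:pf-shift}

\begin{proof}
The drift does not involve $\varepsilon$, so we take $\varepsilon=1$. Write $\rho+t$ for the translate of a measure $\rho$. The distance $\Delta$ is translation invariant. Also $\Delta(\rho+t,\rho+t')\le C\|t-t'\|$, because every $w\in\Hs$ is $C\|w\|_\Hs$-Lipschitz. For $\hat\rho=\sum_ia_i\delta_{x_i}$ and $\hat\sigma=\sum_jb_j\delta_{y_j}$, Proposition~\ref{prop:stab} gives
\begin{equation}\label{eq:drift}
\mathrm{Drift}(a,b)\le C\Delta(\hat\rho+t,\hat\sigma).
\end{equation}

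\emph{Separate weights: upper bound.} Use Algorithm~\ref{alg}. Since $\mathsf T(U_y)=\mathsf T(U_x)+t$, the claim follows from~\eqref{eq:upper} and~\eqref{eq:drift}.

\emph{Separate weights: lower bound.} Let $k=\lfloor\min\{D/5,L\}\rfloor$. Take $\M_x=\M_y=\M(\xi)$, with the standard scaffold and labels from the cube. Let $R$ be the worst-case expected drift. Define
\[
\hat\gamma=\omega^{-1}\sum_ia_i\xi(x_i),\qquad\hat\gamma'=\omega^{-1}\sum_jb_j\xi(y_j).
\]
The first is a statistic of $\mathbf X$ alone and the second of $\mathbf Y$ alone. Let $F_l(q)$ and $F'_l(q)$ be medians of their coordinates under i.i.d.\ sampling from $Q_q$.

By Markov's inequality, $\|\hat\gamma-\hat\gamma'\|\le\delta:=50\sqrt kR$ with probability at least $0.96$. For adjacent $p,q$, Lemma~\ref{lem:median} gives $|F_l(p)-F'_l(q)|\le\delta$ and $|F_l(q)-F'_l(q)|\le\delta$. This proves hypothesis (i) of Lemma~\ref{lem:cube}. Hypothesis (ii) holds almost surely, by~\eqref{eq:faithful} with $G(u)=u/\omega$. Hence $R\ge c\sqrt k/L$.

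\emph{Joint weights: upper bound.} Let $\lambda=\frac18\log m$. For a unit vector $v$, put
\[
H_P(v)=\lambda^{-1}\log\int e^{\lambda\langle v,x\rangle}\,dP(x).
\]
Let $P_x,P_y$ be the sampling distributions and $\hat P_x,\hat P_y$ the empirical measures. The density of $P_y$ with respect to $P_x+t$ lies in $[\kappa^{-2},\kappa^2]$. Therefore $|H_{P_y}(v)-H_{P_x}(v)-\langle v,t\rangle|\le16/L$. The integrals are at least $e^{-\lambda}$, so~\eqref{eq:rad} gives
\[
\E\sup_v|H_{\hat P_x}(v)-H_{P_x}(v)|\le4e^{2\lambda}/\sqrt m=4m^{-1/4}\le C/L,
\]
and the same holds for $\hat P_y$. Let $\hat t$ minimize $t'\mapsto\sup_v|H_{\hat P_y}(v)-H_{\hat P_x}(v)-\langle v,t'\rangle|$. Then $\|\hat t-t\|$ is at most twice the value of this function at $t$. Hence $\E\|\hat t-t\|\le C/L$.

Choose $a,b$ to minimize $\Delta(\hat\rho+\hat t,\hat\sigma)$. For any other weighted versions $\rho^*,\sigma^*$ of the two samples,
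\[
\Delta(\hat\rho+t,\hat\sigma)\le\Delta(\rho^*+t,\sigma^*)+C\|\hat t-t\|.
\]
Since $P_x\ge U_x/\kappa$, the sample $\mathbf X$ contains a $\mathrm{Binomial}(m,1/\kappa)$ number of independent uniform points. Let $\rho^*$ be their empirical measure, or $\hat P_x$ if there are none. Define $\sigma^*$ likewise. Since $U_y=U_x+t$, Proposition~\ref{prop:stab} gives
\[
\E\Delta(\rho^*+t,\sigma^*)\le C\sqrt{\kappa/m}\le C\,2^{-(L-1)/2}\le C/L .
\]
By~\eqref{eq:drift}, the expected drift is at most $C/L$.

\emph{Joint weights: lower bound.} Use the standard scaffold with $k=1$. Take the ladder with $\tau=\frac14\log\kappa$, so that $K=\lceil8L\rceil$, and with $h=1/(2K+2)$. Then $p_0$ and $p_0^+$ are adjacent. Draw the labels from $p_0$, and let $\M_y=\M(\xi)$ with $\nu$ uniform. We compare two priors.

Under the first, $\M_x=\M_y$ and $\mu\propto\pi_{p_0^+|p_0}$. Under the second, $\M_x$ is $\M_y$ shifted by $h$ in the label direction, and $\mu$ is uniform. The same shift carries $Q_{p_0}$ to $Q_{p_1}$. By Lemma~\ref{lem:mimic}, \eqref{eq:small} and~\eqref{eq:ladder}, the law of the data under each prior is within total variation distance $0.05$ of $Q_{p_1}^{\otimes m}\otimes Q_{p_0}^{\otimes n}$.

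The two values of $t$ are $h$ apart. So under one of the priors, $\sum_jb_jy_j-\sum_ia_ix_i$ misses $t$ by at least $h/2$ with probability at least $0.45$. Since $h\ge1/(20L)$, the proof is complete.
\end{proof}

\end{appendices}

\end{document}
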